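# The Exponential Advantage of Reads-From DPOR: Approximable, but Undecidable from Three Threads

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic partial-order reduction (DPOR) explores representatives of equivalence classes of executions. The case for replacing Mazurkiewicz equivalence with reads-from (RF) equivalence is that RF can have exponentially fewer classes. Recent work measures this gain for a given program at a single execution bound, using an estimator with no polynomial-time accuracy guarantee.

We determine how the gain behaves as the bound grows, for finite-state programs whose deterministic threads use reads and writes under sequential consistency. Every such program has an exponent $\alpha\ge0$ for which the ratio of RF to Mazurkiewicz classes at bound $n$ is $2^{-\alpha n}$, up to polynomial factors. For fixed numbers of threads and locations, we give randomized algorithms that approximate the ratio to relative error $\varepsilon$ and the exponent to additive error $\varepsilon$. They run in time polynomial in the explicit state space, $1/\varepsilon$ and, for the ratio, $n$.

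Nevertheless, whether $\alpha>0$ is undecidable with three threads and fixed sets of locations and values. When normally terminating executions are counted, no algorithm can even distinguish an exponential advantage from no advantage at any bound. The thread count is sharp: for two threads, the RF counts have a computable rational generating function, and both questions are decidable.

## 1 Introduction

A bounded model checker must cover a set of interleavings that can grow exponentially with the bound. DPOR [12] does so by visiting representatives of equivalence classes, classically those of Mazurkiewicz equivalence. RF equivalence remembers the source of each read and forgets the order of writes. Hand-built examples show that it can leave exponentially fewer classes [2, 7]. However, an RF class can be more expensive to generate, and many programs gain nothing.

Zhang, Majumdar, Mathur, and Ong [24] measure the gain by the ratio $\rho$ of RF to Mazurkiewicz classes. If an RF class costs $h$ times as much to explore, RF wins when $\rho<1/h$. Of their 34 benchmark configurations, 13 have $\rho=1$, while some have $\rho<10^{-5}$. They prove that $\rho$ has no fully polynomial randomized approximation scheme (FPRAS) in the size of a bounded program unless NP = RP. They also give a consistent estimator, whose accuracy depends on unknown variances.

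The bound is seldom fixed, since users raise it as far as their resources permit. An *exponential* advantage is a statement about this process, and it eventually outweighs any polynomial cost per class. For example, let two threads write one location in an endless loop. Their executions of length at most $n$ form $2^{n+1}-1$ Mazurkiewicz classes and $\binom{n+2}{2}$ RF classes. If one thread reads instead, the two counts agree. Can we tell from a program which behavior to expect?

Writing $\rho(P,n)$ for the ratio at bound $n$, we study two problems for finite-state read/write programs with deterministic threads under sequential consistency (SC).

**Problem 1 (Measuring the advantage).** Given $P$, approximate $\rho(P,n)$ and its rate of decay with guaranteed accuracy.

**Problem 2 (Deciding the advantage).** Given $P$, decide whether $\rho(P,n)$ decays exponentially, and whether it is ever below one.

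**An exponent for every program.** We show that $\rho(P,n)=2^{-\alpha n\pm O(\log n)}$ for a constant $\alpha\ge 0$. The advantage is therefore either polynomially bounded or exponential. For fixed numbers of threads and locations, both $\rho(P,n)$ and $\alpha$ can be approximated in randomized polynomial time from the explicit state space. With the same input, exact Mazurkiewicz counting is polynomial, whereas exact RF counting of normally terminating executions is #P-hard.

**The decidability boundary.** Our main result is that Problem 2 is undecidable for three threads and decidable for two. The undecidable instances are finite-state, so their safety properties are decidable. What cannot be decided is which equivalence is better for exploring them. It follows that RF equivalence, unlike Mazurkiewicz equivalence, has in general no finite-state test for canonical representatives.

**Organization.** Section 2 fixes the model. Section 3 treats Problem 1, and Sections 4 and 5 treat Problem 2. Section 6 discusses related work. The appendices contain the proofs.

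## 2 Preliminaries

### 2.1 Concurrent Programs

A *program* has $t$ threads, $d\ge1$ shared locations with initial values, and a finite value domain. Each thread has finitely many local states, of three sorts:

- A write state specifies a location, a value, and a successor.
- A read state specifies a location and a successor for each value.
- A final state is either *done* or *failed*.

The statement `require` moves the thread to a failed state if its condition is false. A global state consists of the local states and the memory. We write $S$ for the number of reachable global states.

An *execution* is a finite interleaving from the initial state in which each read returns the latest write to its location, called its *source*. The source may be the initialization. An event is identified by its thread and its index in that thread, and is labeled by its operation, location, and value. An execution is *successful* if it ends with all threads done.

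### 2.2 Equivalences

Two executions are *RF-equivalent* if they have the same labeled events and the same sources. They are *Mazurkiewicz-equivalent* if they also order the writes to each location in the same way. The latter holds exactly when they differ by swaps of adjacent nonconflicting events of different threads. Here two events *conflict* if they access the same location and at least one is a write.

By determinism, an execution is determined by its word of triples (thread, operation, location). Over this alphabet, the lexicographically least words of the Mazurkiewicz classes form a regular language [4].

### 2.3 Counting Problems

For $Q\in\{\mathrm{Maz},\mathrm{RF}\}$, let $C_Q^{\rm all}(P,n)$ be the number of $Q$-classes of executions with at most $n$ events. Let $C_Q^{\rm succ}(P,n)$ count only classes of successful executions. The second convention matches tools that discard blocked executions, and under it we assume that a successful execution exists.

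We omit the superscript from statements that hold under both conventions. Whenever the denominator is positive, put
$$\rho(P,n)=\frac{C_{\rm RF}(P,n)}{C_{\rm Maz}(P,n)}.$$
Logarithms are to base two.

## 3 How Large Is the Advantage?

Intersecting the state graph with the lexicographic normal forms gives a deterministic automaton that accepts one execution per counted Mazurkiewicz class. For fixed $t$ and $d$, it has $O(S)$ states. Hence $C_{\rm Maz}(P,n)$ is computable in time polynomial in $S$ and $n$, and it has a computable rational generating function. For RF classes we use a different representation, with one word per thread.

**Codes.** A read is *fresh* if its source belongs to another thread and no earlier read of its own thread has that source. Give each event a letter:

- A fresh read of $x$ from thread $q$ gets the mark $?(x,q)$.
- A write to $x$ gets the mark $!(x,U)$ if the set $U$ of other threads that read from it is nonempty.
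- Every other event gets a blank.

The *code* of an execution is the resulting $t$-tuple of words. A *$t$-tape automaton* is a nondeterministic finite automaton in which each transition writes one letter on one of $t$ tapes.

**Lemma 1 (Appendix A).** *Two executions of $P$ are RF-equivalent if and only if they have the same code. The codes of the counted executions are the tuples accepted by a computable $t$-tape automaton with at most $S\,((t+1)3^t)^d$ states.*

A code can have many accepting runs, so counting runs does not count classes. The representation is still enough to control the growth of the count.

**Theorem 2 (Appendix B).** *For every program $P$ and $Q\in\{\mathrm{Maz},\mathrm{RF}\}$, there is $\lambda_Q\ge1$ such that $\log C_Q(P,n)=n\log\lambda_Q\pm O(\log n)$. Thus*
$$\rho(P,n)=2^{-\alpha(P)\,n\pm O(\log n)},\qquad \alpha(P)=\log(\lambda_{\rm Maz}/\lambda_{\rm RF})\ge0 .$$
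*The implied constants depend on $P$. The exponent $\alpha(P)$ can be computed from $P$ to any precision.*

**Theorem 3 (Appendix C).** *Fix $t$ and $d$. Given the reachable state graph of $P$, randomized algorithms can do the following, with failure probability at most $\delta$:*

1. *Approximate $C_{\rm RF}(P,n)$ and $\rho(P,n)$ within a factor $1\pm\varepsilon$, in time polynomial in $S$, $n$, $1/\varepsilon$, and $\log(1/\delta)$.*
2. *Approximate $\alpha(P)$ within $\pm\varepsilon$, in time polynomial in $S$, $1/\varepsilon$, and $\log(1/\delta)$.*

This is consistent with the inapproximability result of [24], whose programs have unboundedly many locations and exponentially many states.

The proof uses the state graph only as a deterministic automaton for the words of triples, so any such automaton can replace it. For example, if each thread performs a fixed sequence of accesses, the program counters suffice, however much data the program manipulates.

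Appendix C also extends Theorems 2 and 3 to reads-value-from equivalence [3], whose estimation is left open in [24].

## 4 From Counter Machines to RF Counting

If $\alpha(P)>0$, a sufficiently precise approximation will reveal this. We now show that the opposite case cannot always be confirmed.

**Theorem 4 (Appendix E).** *There is a computable family $(P_N^*)_{N\in\mathbb N}$ of three-thread programs, over fixed sets of locations and values, in which each program satisfies one of the following:*

- *(a) $\rho^{\rm succ}(P^*_N,n)=1$ whenever it is defined, and $\alpha(P^*_N)=0$ under both conventions.*
- *(b) $\alpha(P^*_N)>0$ under both conventions.*

*The set of $N$ satisfying (b) is $\Sigma^0_1$-complete. For every $t\ge3$, deciding whether $\alpha(P)>0$ is $\Sigma^0_1$-complete.*

We first build a program $P_N$ whose RF classes describe candidate computations of a machine. Up to Mazurkiewicz equivalence, a candidate has at most two schedules. One exists when its even steps are correct, and the other when its odd steps are correct. RF equivalence therefore merges two classes exactly when the whole computation is correct.

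**An iteration problem.** Fix $\mu\ge1$ and natural numbers $H$ and $a_r,b_r$, for $0\le r<\mu$, and define
$$g(\mu k+r)=a_rk+b_r .$$
Following Minsky and Conway [8, 19], these can be chosen so that $g(H)=H$ and the set of $N$ whose orbit contains $H$ is $\Sigma^0_1$-complete. Appendix E recalls the choice.

**Blocks.** The program $P_N$ has two *workers*, numbered 0 and 1, and a *coordinator*. The workers run blocks $B_{-1},B_0,\dots,B_{m+1}$, where worker $j\bmod2$ runs $B_j$.

A block is a sequence of *positions*. Each of $B_{-1}$ and $B_{m+1}$ has a single *idle* position. Every other block has a word over $\{\mathsf i,\mathsf o\}$. Its positions are a *head*, one *body* position for each prefix of the word (including the empty prefix), and a *tail*. The words are
$$B_0:\ \mathsf o^N,\qquad B_j:\ \mathsf i^{r_j}\mathsf o^{b_{r_j}}\big(\mathsf i^{\mu}\mathsf o^{a_{r_j}}\big)^{k_j}\quad(1\le j<m),\qquad B_m:\ \mathsf i^H .$$
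Let $\mathit{in}_j$ and $\mathit{out}_j$ count the letters $\mathsf i$ and $\mathsf o$ in $B_j$. Then $\mathit{out}_j=g(\mathit{in}_j)$ for $1\le j<m$.

For a position $u$, let $I(u)$ and $O(u)$ count these letters in its prefix. Both are zero at head and idle positions, and at a tail they count the whole word.

**Compatibility.** The *type* of $u\in B_j$ consists of $j\bmod6$, its role (idle, head, body, or tail), $I(u)\bmod3$, and $O(u)\bmod3$. Consecutive positions of a worker have different types.

Types of different workers are *incompatible* if their block numbers differ by 3 modulo 6. Otherwise, name them $u$ and $v$ so that the block number of $v$ follows that of $u$ modulo 6. They are compatible if either is idle. The remaining cases are given by the following table, where $\Delta=O(u)-I(v)$ and congruences are modulo 3.

| compatible? | $v$ head | $v$ body | $v$ tail |
|---|---|---|---|
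| $u$ head | yes | if $\Delta\equiv0$ | no |
| $u$ body | no | if $\Delta\equiv0$ or $1$ | if $\Delta\equiv0$ |
| $u$ tail | yes | no | yes |

**Locks that RF cannot see.** Each incompatible pair of types has its own location, called a *lock*. A worker *enters* a position by writing its own number to every lock of that position's type. It *leaves* the position by reading each of these locks and requiring its own number. Worker $w$ runs the following code, with all flags initially zero.

```
enter(first position)
write(start[w], 1);  require read(start[1-w]) = 1
for each further position:
    enter(that position);  leave(the previous position)
write(end[w], 1);    require read(end[1-w]) = 1
leave(last position);  done
```

In a successful execution, each lock read takes its value from its own thread. The read sources thus carry no information about the order in which the workers took a lock.

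**The coordinator.** The residues $r_1=N\bmod\mu$ and $r_2=g(N)\bmod\mu$ are built into the code. The other parameters are chosen by races. The *kind* of a block $B_j$, for $j\ge1$, is $r_j$ if $j<m$, `last` if $j=m$, and `idle` if $j=m+1$.

In a block whose kind is a residue $r$, worker $w$ *polls* after the prefix $\mathsf i^r\mathsf o^{b_r}$ and after each loop iteration. A poll reads a bit $\mathit{sig}_w$ up to $\mu+2$ times, once for each possible kind.

- If every read returns the bit that the worker last acknowledged (initially 0), it runs another iteration.
- Otherwise, it stops at the first read that returns the opposite bit $b$. Let $\kappa$ be the kind associated with that read. The worker writes $(b,\kappa)$ to $\mathit{ack}_w$, proceeds to the tail, and uses $\kappa$ as the kind of its next block.

A block of kind `last` or `idle` is its worker's final block. The bits in $\mathit{sig}_w$ and $\mathit{ack}_w$ are initially 0.

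In step $j=1,2,\dots$, the coordinator flips $\mathit{sig}_{j\bmod2}$ with one write. It then reads $\mathit{ack}_{j\bmod2}$ once and requires the new bit. It also requires that the kinds it receives are residues, followed by `last` and then `idle`, after which it is done.

All three threads are deterministic and finite-state. The locations and values do not depend on $N$.

A *plan* is a choice of $m\ge3$ and of $(r_j,k_j)$ for $1\le j<m$, with $r_1,r_2$ as above. For $e\in\{0,1\}$, *lane $e$ is open* in a plan if
$$\mathit{out}_j=\mathit{in}_{j+1}\qquad\text{for all }0\le j<m\text{ with }j\equiv e\pmod 2 .$$

**Lemma 5 (Appendix D).** *The RF classes of successful executions of $P_N$ correspond bijectively to the plans with an open lane. The number of Mazurkiewicz classes in each is the number of open lanes.*

Both lanes are open exactly when $\mathit{in}_j=g^{j-1}(N)$ for $1\le j\le m$. Since $\mathit{in}_m=H=g(H)$, such a plan exists exactly when the orbit of $N$ contains $H$. The program $P_N^*$ runs $P_N$ repeatedly, which turns one merged pair of classes into an exponential gap.

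**Corollary 6 (Appendix E).** *The following hold for three threads and some fixed number of locations.*

1. *For every constant $h\ge1$, it is undecidable whether $\rho^{\rm succ}(P,n)<1/h$ for all large $n$.*
2. *No computable function of $P$ bounds the least $n$ with $\rho^{\rm succ}(P,n)<1$, when there is one.*
3. *No regular language over triples (thread, operation, location) contains exactly one word from each RF class.*

The construction also explains why Theorem 3 only approximates.

**Proposition 7 (Appendix F).** *For four threads and some fixed number of locations, computing $C^{\rm succ}_{\rm RF}(P,n)$ from the reachable state graph and a unary $n$ is #P-hard under polynomial-time Turing reductions.*

## 5 Decidability for Two Threads

The coordinator lets a worker leave a long loop without learning where the other worker is. With two deterministic threads, this is impossible. A thread can leave such a loop only by observing a write of the other thread, and that observation fixes their relative progress up to a constant.

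We cut codes at these observations. The resulting segments may be arbitrarily long, but they have boundedly many marks, so they can be counted using semilinear sets.

**Theorem 8 (Appendix G).** *For every two-thread program $P$, the series $\sum_n C_{\rm RF}(P,n)z^n$ is a rational function computable from $P$. It is decidable whether $\alpha(P)>0$, and whether $\rho(P,n)<1$ for some $n$.*

## 6 Related Work

**Counting execution classes.** Balasubramanian et al. [5] give an unbiased estimator for the Mazurkiewicz count. Zhang et al. [24] extend it to RF classes and introduce the ratio studied here. Both consider a single bounded program.

De Colnet, Meel, and Mathur [9] give an FPRAS for the Mazurkiewicz traces that meet a regular language, and name other equivalences as a direction for future work. The sampling algorithm behind Theorem 3 is that of Meel and de Colnet [18]. Our contribution there is the encoding that makes it applicable, together with the error bound that yields the exponent.

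**Rational trace languages.** Equivalence of rational trace languages is decidable exactly for transitive independence relations, and disjointness exactly for transitive forests [1]. Transitivity also governs ambiguity [6]. These results guided ours, and the final step of Appendix G follows the method used for the transitive case. They do not apply directly, because they concern arbitrary automata, while the executions of a program are closed under both equivalences.

**Ingredients of the reduction.** Protecting a region by writing a value and reading it back is a gadget of Gibbons and Korach [13], also used in [24]. Kahlon, Ivančić, and Gupta [17] synchronize threads through chains of overlapping locks. The view of lock schedules as paths in a grid appears in [23]. Checking the odd and even steps of a computation separately is a classical device [15].

Farzan and Mathur [11] show that causal concurrency under RF equivalence cannot be monitored in constant space. Corollary 6(3) concerns a different task and excludes every finite-state choice of representatives.

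## 7 Conclusion

For finite-state deterministic read/write programs under SC, one exponent describes the advantage of RF equivalence up to polynomial factors. This exponent can always be approximated. Whether it vanishes is decidable for two threads and undecidable for three or more.

Our polynomial running times require fixed numbers of threads and locations and an explicit automaton for the executions. The polynomials have high degree, and we have not implemented the algorithms. The least number of locations needed for undecidability remains open.

## References

1. IJ. J. Aalbersberg and H. J. Hoogeboom. Characterizations of the decidability of some problems for regular trace languages. *Math. Systems Theory* 22, 1989.
2. P. A. Abdulla, M. F. Atig, B. Jonsson, M. Lång, T. P. Ngo, and K. Sagonas. Optimal stateless model checking for reads-from equivalence under sequential consistency. OOPSLA 2019.
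3. P. Agarwal, K. Chatterjee, S. Pathak, A. Pavlogiannis, and V. Toman. Stateless model checking under a reads-value-from equivalence. CAV 2021.
4. A. V. Anisimov and D. E. Knuth. Inhomogeneous sorting. *Int. J. Comput. Inf. Sci.* 8, 1979.
5. A. R. Balasubramanian, M. H. Khoshechin Jorshari, R. Majumdar, U. Mathur, and M. Zhang. State space estimation for DPOR-based model checkers. PLDI 2026.
6. A. Bertoni, G. Mauri, and N. Sabadini. Unambiguous regular trace languages. *Colloq. Math. Soc. J. Bolyai* 42, 1985.
7. M. Chalupa, K. Chatterjee, A. Pavlogiannis, N. Sinha, and K. Vaidya. Data-centric dynamic partial order reduction. POPL 2018.
8. J. H. Conway. Unpredictable iterations. Number Theory Conference, Boulder, 1972.
9. A. de Colnet, K. S. Meel, and U. Mathur. Counting and sampling traces in regular languages. POPL 2026.
10. S. Eilenberg and M. P. Schützenberger. Rational sets in commutative monoids. *J. Algebra* 13, 1969.
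11. A. Farzan and U. Mathur. Coarser equivalences for causal concurrency. POPL 2024.
12. C. Flanagan and P. Godefroid. Dynamic partial-order reduction for model checking software. POPL 2005.
13. P. B. Gibbons and E. Korach. Testing shared memories. *SIAM J. Comput.* 26, 1997.
14. S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.
15. J. Hartmanis. Context-free languages and Turing machine computations. *Proc. Symp. Appl. Math.* 19, 1967.
16. R. Ito. Every semilinear set is a finite union of disjoint linear sets. *JCSS* 3, 1969.
17. V. Kahlon, F. Ivančić, and A. Gupta. Reasoning about threads communicating via locks. CAV 2005.
18. K. S. Meel and A. de Colnet. An FPRAS for model counting for non-deterministic read-once branching programs. ICDT 2025; arXiv:2406.16515.
19. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
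20. M. Mukund and M. Sohoni. Keeping track of the latest gossip in a distributed system. *Distributed Computing* 10, 1997.
21. R. Parikh. On context-free languages. *JACM* 13, 1966.
22. A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.
23. M. Yannakakis, C. H. Papadimitriou, and H. T. Kung. Locking policies: safety and freedom from deadlock. FOCS 1979.
24. M. Zhang, R. Majumdar, U. Mathur, and C.-H. L. Ong. Quantifying the advantage of coarser DPOR. arXiv:2611.18069, 2026.

## A Proof of Lemma 1

**Codes determine classes.** RF-equivalent executions have the same code by definition. For the converse, we use two facts.

First, fix distinct threads $p,q$ and a location $x$. Successive reads of $x$ by $p$ observe writes in execution order. Hence the source of the $k$-th mark $?(x,q)$ in $p$ is the $k$-th mark $!(x,U)$ with $p\in U$ in $q$.

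Second, consider a read of $x$ by $p$ that is not fresh, and let $a$ be the previous access of $p$ to $x$. The read's source is $a$ if $a$ is a write, the source of $a$ if $a$ is a read, and the initialization if $a$ does not exist. Any other source would be a later write by another thread, which would make the read fresh.

Now let $\sigma$ and $\sigma'$ have the same code. Their threads have equal lengths. We show by induction along $\sigma$ that each event has the same label and source in $\sigma'$. Its predecessors in its thread have the same labels, so determinism fixes its operation, its location, and any written value. If it is a read, the two facts fix its source. That source is earlier in $\sigma$, so it has the same value in both executions.

**The automaton.** The automaton simulates $P$. For each location it stores the last writing thread, if any, a guessed set $U$ of readers, and the subset $U'\subseteq U$ that has already read. Both sets are initially empty.

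- At a write to $x$ by $p$, it requires $U'=U$, guesses a new $U$ not containing $p$, and empties $U'$. It outputs $!(x,U)$, or a blank if $U=\emptyset$.
- At a read of $x$ by $p$ whose last writer is a thread $q\ne p$, it requires $p\in U$. If $p\notin U'$, it adds $p$ to $U'$ and outputs $?(x,q)$.
- At every other read, it outputs a blank.

Each output goes to the tape of the acting thread. The automaton accepts if the execution is counted and $U'=U$ at every location. These checks force all guesses to be correct. Each location contributes a factor of at most $(t+1)3^t$ to the number of states. ∎

## B Proof of Theorem 2

Consider a $t$-tape automaton with $s\ge1$ states, each on some accepting path. Let $\gamma\ge2$ bound the number of pairs (tape, letter). Let $f(n)$ count the accepted tuples of total length at most $n$. We show that there is $\lambda\in[1,\gamma]$ such that, for $n\ge2s$,
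$$|\log f(n)-n\log\lambda|\le s^2\log\gamma+s\log R,\qquad R=s^2(n+1)^t(\gamma+1).\tag{1}$$

**Lower bound.** Let $\hat f(n)$ count the tuples of length at most $n$ that label any path. Splitting paths gives $\hat f(m+n)\le\hat f(m)\hat f(n)$. By Fekete's lemma, $\lambda=\lim\hat f(n)^{1/n}$ exists and $\hat f(n)\ge\lambda^n$. Clearly $1\le\lambda\le\gamma$.

For each state, fix a path to it from the initial state and a path from it to acceptance, each shorter than $s$. For given endpoints, attaching these paths is injective on tuples. Hence $\hat f(n)\le s^2f(n+2s)$, and so $f(n)\ge\lambda^{n-2s}/s^2$.

**Upper bound.** Fix two states in one strongly connected component, and a vector of tape lengths with sum $\ell$. Suppose that $b$ tuples with these lengths label paths from the first state to the second.

Close these paths with one fixed return path of length at most $s$. Since the tape lengths are fixed, concatenating $k$ of the resulting cycles gives $b^k$ distinct tuples. Thus $b^k\le\hat f(k(\ell+s))$ for all $k$, which implies $b\le\lambda^{\ell+s}$.

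A path of length at most $n$ consists of at most $s$ pieces inside components, joined by single transitions. For each piece, record its endpoints, its length vector, and the output of the following transition, if any. There are at most $R^s$ sequences of records. Each accounts for at most $\lambda^{n+s^2}$ tuples. Hence $f(n)\le R^s\lambda^{n+s^2}$, and (1) follows.

**Application.** Remove useless states, and apply (1) to the automaton of Lemma 1 and to the one-tape automaton of Mazurkiewicz normal forms. This gives the asymptotic formulas. We have $\alpha\ge0$ because $C_{\rm RF}\le C_{\rm Maz}$. Finally, $f(n)$ is computable by enumeration, and the error in (1) is explicit and $o(n)$. So $\alpha$ is computable to any precision. ∎

## C Proof of Theorem 3

A *nondeterministic read-once branching program* is an acyclic graph of Boolean tests and nondeterministic choices in which no path tests a variable twice. Meel and de Colnet [18, Theorem 1] approximate its number of accepted assignments within $1\pm\varepsilon$, with probability at least $1-\delta$. Their running time is polynomial in the program's size, $1/\varepsilon$, and $\log(1/\delta)$.

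Give each tape $n$ cells. Represent the content of a cell, which is a letter or a new padding symbol, by Boolean variables. We build a branching program from the automaton of Lemma 1.

- Its main nodes are pairs consisting of an automaton state and a vector of tape lengths with sum at most $n$.
- A transition that writes a letter becomes a chain of tests that the next cell of its tape holds that letter.
- From a node with an accepting state, another chain tests that all remaining cells hold padding, and then accepts.

This program is read-once, and each accepting path tests every variable. Its accepted assignments are exactly the padded codes, so there are $C_{\rm RF}(P,n)$ of them. Its size is polynomial in $S$ and $n$ for fixed $t$ and $d$. Dividing the estimate by the exact value of $C_{\rm Maz}(P,n)$ proves (1).

For (2), choose $n$ polynomial in $S$ and $1/\varepsilon$ so that $n\ge3/\varepsilon$ and inequality (1) applies with error at most $\varepsilon n/3$ to both automata. Compute an estimate $\hat\rho$ within a factor two of $\rho(P,n)$, and return $-(\log\hat\rho)/n$. ∎

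**Reads-value-from equivalence.** The *causal order* is the transitive closure of program order and reads-from. Two executions are reads-value-from equivalent if they have the same labeled events and the same causal order on reads [3]. To extend Theorems 2 and 3, it suffices to replace Lemma 1.

For a read $r$ of thread $p$ and a thread $q\ne p$, let $\mathrm{last}_q(r)$ be the last read of $q$ causally before $r$, if any. These maps determine the causal order on reads and are determined by it. They are nondecreasing along $p$.

Encode every event by its label, and attach two sets to each read $r$ of $p$:

- the threads $q$ for which $\mathrm{last}_q$ changes at $r$, starting from "none";
- the threads $q\neq p$ having a read $r'$ with $\mathrm{last}_p(r')=r$.

The $k$-th change of $\mathrm{last}_q$ in $p$ points to the $k$-th read of $q$ whose second set contains $p$. These codes therefore correspond bijectively to classes.

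To generate them, keep a pointer to the latest read of each thread in the causal past of each thread and of each location's last write, as in gossip automata [20]. A write copies its thread's pointers to the location. A read takes the later of its thread's pointer and the location's pointer for each other thread, and makes itself the latest read of its own thread.

At most $t(t+d)$ reads are pointed to at a time. The automaton stores their relative program order, their guessed second sets, and the members confirmed so far. When a read of $p$ changes its pointer into another thread, the new target's guessed set must contain $p$, which is then confirmed. All members must be confirmed when a read loses its last pointer, and at acceptance. For fixed $t$ and $d$, this needs $O(S)$ states and $O(S)$ letters, so both proofs apply.

## D Proof of Lemma 5

**Plans determine RF classes.** Consider a successful execution. Worker $w$ writes its $\ell$-th acknowledgment only after the $\ell$-th flip of $\mathit{sig}_w$. The coordinator makes the next flip of $\mathit{sig}_w$ only after reading that acknowledgment. Both claims follow together by induction on $\ell$, because consecutive bits differ.

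Step $j$ of the coordinator therefore ends the loop of $B_j$ and receives the kind of $B_{j+2}$. Its check on the kinds ensures that the workers follow a plan.

The plan determines all labels and sources:

- A lock read observes the same worker's latest write to that lock.
- A read in the $\ell$-th loop of worker $w$ observes flip $\ell$ if it ends the loop, and otherwise flip $\ell-1$ (the initialization if $\ell=1$).
- An acknowledgment read observes the matching acknowledgment.
- A flag read observes the only write to that flag.

Different plans give different labeled events. Only locks have more than one writing thread. It remains to determine the possible orders of lock writes for a fixed plan.

**Executions give paths.** Call the interval from a lock write to the matching read a *section*. Sections of different workers on one lock are disjoint. Otherwise, the later write would fall inside the other section and make its read fail.

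A position becomes *current* at the last write that enters it. It remains current until the next position becomes current or, for a last position, until the worker starts to leave it. All of its sections are open throughout this time.

The start flags ensure that both first positions are current before either worker advances. The end flags ensure that both last positions are current before either is left. Hence the pairs of current positions, which we call *cells*, form a path from the pair of first positions to the pair of last positions. Each step advances one worker by one position, and every cell on the path is compatible.

Two writes by different workers to one lock belong to incompatible positions $u$ and $v$. Their sections are disjoint, so the write for $u$ comes first exactly when the path visits $u$ before $v$. Two successful executions with the same plan are thus Mazurkiewicz-equivalent exactly when their paths pass every incompatible cell on the same side.

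**Every path follows an open lane.** Put $R_j=B_j\times B_{j+1}$, listing the earlier block first. Blocks at distance three are incompatible, so the path visits $R_{-1},R_0,\dots,R_m$ in order.

For $0\le j<m$, the path enters $R_j$ with $B_{j+1}$ at its head. The table leaves two cases.

- *It enters at (tail, head).* Since (tail, body) is incompatible, it leaves at once. It enters $R_{j+1}$ with $B_{j+1}$ at its head. We say that $R_j$ is *skipped*.
- *It enters at (head, head).* By the table, it must continue through cells of the forms (head, body), (body, body), and (body, tail) to (tail, tail). It enters $R_{j+1}$ with $B_{j+1}$ at its tail. We say that $R_j$ is *crossed*.

Crossed and skipped rectangles therefore alternate. Let $e$ be the parity of the crossed ones.

In a crossed rectangle, the integer $\Delta$ starts at zero and changes by at most one per step. It is never congruent to 2 modulo 3, so it stays in $\{0,1\}$. At the last (body, tail) cell it must be zero, and there it equals $\mathit{out}_j-\mathit{in}_{j+1}$. Thus lane $e$ is open.

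**Every open lane is realized.** Suppose that $\mathit{out}_j=\mathit{in}_{j+1}$. Cross $R_j$ as follows.

1. Move into the body of $B_{j+1}$, and then into the body of $B_j$.
2. Alternately advance $B_j$ through its next $\mathsf o$ and $B_{j+1}$ through its next $\mathsf i$.
3. Advance both blocks to their last body positions.
4. Move to the tail of $B_{j+1}$, and then to the tail of $B_j$.

Joining these crossings by skips gives a compatible path. The rectangles $R_{-1}$ and $R_m$ contain only compatible cells.

Execute the moves along this path one at a time, with the flag exchanges at its ends. Compatibility ensures that no lock write disturbs an open section. Perform each unsuccessful poll immediately after the preceding move.

Each of $B_1,\dots,B_{m-1}$ belongs to exactly one crossed rectangle. After stage 3 in $R_j$, run coordinator steps $j$ and $j+1$ in that order, omitting any outside $\{1,\dots,m-1\}$. In each step, place the flip just before the read of the final poll that selects the desired kind. Then write and read the acknowledgment. This gives a successful execution with the given plan and lane.

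**One lane gives one class.** Two paths in the same lane agree outside the crossed rectangles, and they share the first and last cell of each crossed rectangle. A cell $(u,v)$ that they pass on opposite sides must therefore lie in a crossed rectangle.

The position $v$ is not a head or tail, because the paths share a cell with that second coordinate. So $v$ is a body position. The two paths contain cells $(u',v)$ and $(u'',v)$ of this rectangle with $u'<u<u''$, and hence $u$ is a body position too.

At both path cells, $\Delta\in\{0,1\}$. Since $O$ is nondecreasing, the same holds at $(u,v)$, so this cell is compatible. The paths thus pass every incompatible cell on the same side.

**Different lanes give different classes.** The first body position of $B_0$ is incompatible with the head of $B_1$. Lane 0 visits that head first, and lane 1 visits that body position first. ∎

## E Proofs of Theorem 4 and Corollary 6

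**The function $g$.** There is a two-counter machine whose halting problem, as a function of its initial configuration, is $\Sigma_1^0$-complete [19]. We may assume that it empties its counters before halting and then keeps its configuration.

Number its control states $0,\dots,s-1$. Encode a configuration $(q,c_1,c_2)$ as $s\,2^{c_1}3^{c_2}+q$, and put $\mu=6s$. The residue modulo $\mu$ determines $q$ and both zero tests. A step changes $q$ and multiplies or divides the factor $2^{c_1}3^{c_2}$ by 1, 2, or 3. On each residue class, it therefore has the form $\mu k+r\mapsto a_rk+b_r$ with natural coefficients. Let $H$ encode the halting configuration.

**Repeating $P_N$.** The threads $T_0,T_1,T_2$ of $P_N^*$ run rounds $i=1,2,\dots$, with $b=i\bmod2$. They use new locations `coin`, `go`, `fin[1]`, `fin[2]`, and `pad`, all initially zero.

```
T0:  c := read(coin);  require c != 0
     if c = 3: write the initial value to each location of P_N
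     write(go, (b,c))
     if c = 3: run
     require read(fin[1]) = b;  require read(fin[2]) = b
     if c = 4: done

Tp, for p = 1, 2:
     if p = 1: write 1, 2, 3, 4, 0 to coin, in this order
     (b',c) := read(go);  require b' = b
     if c = 3: run
     write(fin[p], b)
     if c = 4: done
```

Here `run` executes the corresponding thread of $P_N$, with 25 reads of `pad` before each event. It returns if that thread is done and fails if that thread fails. No thread writes `pad`.

By induction on $i$, a read of `go` or `fin` in round $i$ observes the write of round $i-1$ or $i$, where round 0 is the initialization. It passes its check only in the latter case.

It follows that conflicting events of different rounds occur in round order:

- For `go` and `fin`, this is the handshake just described.
- The locations of $P_N$ are accessed in round $i+1$ only after $T_0$ passes both checks of round $i$.
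- The read of `coin` in round $i$ precedes that round's write of `go`, and hence the next round's writes of `coin`.
- The writes of `coin` in round $i$ precede that round's write of `fin[1]`, and hence the next read of `coin`.

So every execution is Mazurkiewicz-equivalent to one whose rounds occur consecutively.

**Successful executions.** In a successful round, every read other than those of `pad` has its source in that round. Successful rounds can thus be concatenated freely. Under either equivalence, a class of successful executions is a sequence of classes of rounds with $c\in\{1,2,3\}$, followed by a round with $c=4$.

For each $c\ne3$ there is one class of rounds, with 13 events. The classes with $c=3$ correspond to the successful classes of $P_N$. Let $P_N$ have $d$ locations, and let $c_Q(\ell)$ count its successful $Q$-classes of length exactly $\ell$. Counted by exact length, the successful classes of $P_N^*$ have generating function
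$$\frac{z^{13}}{1-F_Q(z)},\qquad F_Q(z)=2z^{13}+\sum_\ell c_Q(\ell)\,z^{13+d+26\ell}.$$

Since $c_Q(\ell)\le3^\ell$, the series $F_Q$ converges on $[0,3^{-1/26})$. This interval contains $2^{-1/13}$, where $F_Q\ge1$. There is therefore a unique $z_Q\in(0,2^{-1/13}]$ with $F_Q(z_Q)=1$, and $\lambda^{\rm succ}_Q=1/z_Q$.

**All executions.** An arbitrary execution consists of successful rounds with $c\ne4$, followed by a remainder. The remainder contains at most one round of $T_0$. The other threads may begin the following round, but they cannot pass its check of `go`.

A remainder of length $\ell$ has at most $\ell/26+O(1)$ events other than reads of `pad`. It resets the locations of $P_N$ before using them, and every other location has at most one writing thread. Hence the class of the whole execution is determined by three things:

- the class of the preceding rounds;
- the sequence of threads performing the non-padding events of the remainder;
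- the number of trailing `pad` reads in each thread, which is at most 25.

There are $O(3^{\ell/26})$ choices for the last two. The generating function of all classes therefore converges for $z<z_Q$. It also dominates that of the successful classes, so $\lambda_Q^{\rm all}=1/z_Q$.

**The two cases.** If the orbit of $N$ avoids $H$, Lemma 5 gives $F_{\rm RF}=F_{\rm Maz}$, and (a) holds.

Otherwise, $c_{\rm RF}(\ell)\le c_{\rm Maz}(\ell)$ for all $\ell$, with strict inequality for some $\ell$. Then $F_{\rm RF}(z_{\rm Maz})<1$, so $z_{\rm RF}>z_{\rm Maz}$, and (b) holds.

The condition $\alpha(P)>0$ is in $\Sigma_1^0$ by Theorem 2. Adding threads that are immediately done gives hardness for every $t\ge3$. ∎

**Proof of Corollary 6.** A decision procedure in (1), or a bound in (2), would distinguish (a) from (b).

For (3), suppose that such a language exists, and fix an automaton for it. The words of the successful executions of $P_N^*$ are closed under RF equivalence. Intersecting them with the language would give a computable deterministic automaton accepting one word per successful RF class. Comparing its rational generating function with the Mazurkiewicz one would again distinguish (a) from (b). ∎

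## F Proof of Proposition 7

Let $\varphi$ be a CNF formula over $k\ge1$ variables, with clauses numbered $0,\dots,m$, where $m\ge1$. Use the workers of Section 4 without polls or a coordinator. Give each of $B_0,\dots,B_m$ the word $(\mathsf{io})^k$.

Each worker has a helper thread, which writes $(1,0),(1,1),(2,0),(2,1),\dots$ to its own location, with one pair of writes for each $\mathsf i$ of the worker. Before its $\ell$-th $\mathsf i$, the worker reads this location and requires the first component to be $\ell$. It attaches the second component, a bit, to that $\mathsf i$ and the following $\mathsf o$.

Each block thus receives an assignment. The worker requires the assignment of $B_j$ to satisfy clause $j$. Any bits can be supplied along any schedule of the workers, and the assignments determine the RF class of a successful execution.

Extend the type of a position with the bits of the latest $\mathsf i$ and the latest $\mathsf o$ in its block, using zero if there is none. A body–body pair $(u,v)$ with $\Delta\equiv0$ is now compatible only if the $\mathsf o$-bit of $u$ equals the $\mathsf i$-bit of $v$.

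In a crossed rectangle $R_j$, the cell reached by the $\ell$-th $\mathsf i$ of $B_{j+1}$ has $\Delta=0$. It compares the $\ell$-th bits of the two assignments, so these assignments must agree. Conversely, if they agree, all body–body cells with $\Delta\in\{0,1\}$ remain compatible. Appendix D therefore applies, with equality of assignments in place of $\mathit{out}_j=\mathit{in}_{j+1}$.

Both lanes are open exactly when all blocks carry the same assignment, which then satisfies $\varphi$. For a polynomial $n$ bounding the length of every execution,
$$C^{\rm succ}_{\rm Maz}(P,n)-C^{\rm succ}_{\rm RF}(P,n)=\#\mathrm{SAT}(\varphi).$$

A worker stores only its position and a constant number of bits. There are four threads, a fixed number of locations, and polynomially many values. The state graph thus has polynomial size, and the first term is computable in polynomial time. ∎

## G Proof of Theorem 8

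Number the threads 1 and 2. The *extended state* of a thread is its local state together with the value of its latest access to each location, or the initial value if there is none. By Appendix A, a read that is not fresh returns this recorded value. Every step other than a fresh read thus changes the extended state by a fixed function.

Let $s$ bound the number of extended states of either thread, and put $D=ds$. A fresh read is *tight* if one of the preceding $D$ events of its thread accesses the same location.

**Step 1: fresh reads are near tight reads.** We claim that, for every fresh read of index $i>D$, the same thread has a tight read with index in $[i-D,i]$.

Let $r$ be a fresh read of index greater than $s$, and suppose that none of the preceding $s$ events is a fresh read. The $s+1$ extended states before these events and before $r$ are successive iterates of one function. Two of them coincide, so the last one has occurred earlier in the list. The thread therefore read the same location within the preceding $s$ events, and $r$ is tight.

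Hence a non-tight fresh read of index greater than $s$ has another fresh read at most $s$ events earlier. Apply this up to $d$ times, starting at index $i$. We find either a tight read or $d+1$ fresh reads in $[i-D,i]$. In the latter case, two access the same location, and the later one is tight.

**Step 2: canonical cuts.** A *pin* is a tight read together with its source. It has one event in each thread, and we write $\pi=(\pi_1,\pi_2)$ for their indices. With two threads, a write has at most one fresh read, so distinct pins share no event. Pins depend only on the RF class.

Fix an execution, and let $y(\pi)$ be the vector of event counts just after the write of $\pi$. This write precedes its read. By freshness, it follows the reader's previous access to the location. Therefore
$$\pi-(D,D)\le y(\pi)\le\pi.\tag{2}$$

Order the pins by first coordinate, and call every $(4D+2)$-th pin a *cut*. We claim that consecutive cuts $\pi,\pi'$ satisfy
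$$\pi\le y(\pi')\le\pi'.\tag{3}$$

For the first coordinate, $y(\pi')_1\ge\pi'_1-D>\pi_1$. In particular, the writes of the cuts occur in order.

For the second coordinate, there are $4D+1$ pins strictly between the cuts. At least $2D+1$ of them have first coordinate strictly between $\pi_1+D$ and $\pi_1'-D$. By (2), their writes occur between the writes of $\pi$ and $\pi'$. By (2) again, their distinct second coordinates lie in $[\pi_2-D,\;y(\pi')_2+D]$. This interval must contain $2D+1$ integers, so $y(\pi')_2\ge\pi_2$.

By (3), the cuts increase in both coordinates. Cutting the two words of the code just after each cut gives a sequence of pairs of words, called *segments*. This sequence depends only on the RF class and determines it.

**Step 3: segments have boundedly many marks.** At any moment, at most $d$ executed marked writes still await their fresh reads, since each must be the latest write to its location. This has two consequences for any interval of an execution:

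- The numbers of pin events executed by the two threads differ by at most $2d$.
- A thread executes at most $d$ more marked writes than the other executes fresh reads.

Consider the interval from $y(\pi)$ to $y(\pi')$ for consecutive cuts. Thread 1 executes at most $5D+2$ pin events there. Hence each thread executes at most $L=5D+2+2d$ tight reads. By Step 1, each executes at most $D+(D+1)L$ fresh reads. This also bounds the marked writes.

By (2), the segment between the cuts contains at most $D$ further events per thread. The first and last segments are treated in the same way, using the beginning and end of the execution. Thus every segment has at most $K$ marks, for a computable constant $K$.

**Step 4: an automaton for segmented codes.** Extend the automaton of Lemma 1 to remember the locations of the last $D$ events of each thread. It can then recognize tight reads.

At each marked write, it guesses whether the write belongs to a pin and whether that pin is a cut. It stores these guesses with the location. It verifies the first at the fresh read, and the second by counting the pin events of thread 1 modulo $4D+2$.

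At the write of a cut, it outputs the write's letter and then guesses and outputs the reader's letters up to and including the tight read. There are at most $D$ of these, by (2). The same transition ends by emitting a separator. When the automaton later simulates the guessed events, it checks their letters without outputting them again, and checks that the last is the cut's read.

By (3), these checks finish before the write of the next cut. The resulting finite automaton therefore outputs exactly the segmented codes of the counted executions.

**Step 5: counting.** We use three effective results about semilinear sets, which are finite unions of sets $b+\mathbb Np_1+\dots+\mathbb Np_k$ of natural vectors.

- The vectors of letter counts of a regular language form a semilinear set [21].
- Semilinear sets are closed under Boolean operations [14].
- Every semilinear set is a finite disjoint union of sets of the above form with linearly independent $p_1,\dots,p_k$ [10, 16].

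Counted by coordinate sum, each set in such a disjoint union has generating function $z^{|b|}/\prod_i(1-z^{|p_i|})$.

A segment with at most $K$ marks is determined by its *shape*, meaning its two sequences of marks, and by the lengths of the runs of blanks around them. There are finitely many shapes. Fix a shape and two automaton states. The length vectors of the segments that lead from the first state to the second, ending with a separator, form a semilinear set. To see this, track the marks output so far, rename each blank by its run, and apply the first result. The same holds for segments that lead to acceptance without a separator.

We now apply the subset construction, treating segments as letters. For nonempty sets $X,Y$ of states, let $G_{XY}(z)$ count, by length, the segments that lead from $X$ to exactly $Y$ on emitting a separator. Let $f_X(z)$ count the final segments accepted from some state of $X$. For each shape, these conditions are Boolean combinations of semilinear conditions. Hence all these series are computable rational functions.

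Every segment followed by a separator is nonempty, so $G(0)=0$. Each RF class has one segmented code, and that code has one run in the subset construction. With $X_0$ the initial set,
$$\sum_nC_{\rm RF}(P,n)\,z^n=\frac1{1-z}\Big[(\mathrm{Id}-G(z))^{-1}f(z)\Big]_{X_0}.$$
This is a computable rational function.

The Mazurkiewicz series is also computable and rational. The ratio falls below one exactly when the two functions differ. The exponent is positive exactly when their radii of convergence differ. These radii are computable algebraic numbers, which can be compared exactly [22]. ∎
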